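\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\top}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Convergence of Sketched Nonnegative Matrix Factorization via Two Moreau Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Nonnegative matrix factorization (NMF) can be accelerated by sketching its least squares subproblems. The main theorem of Qian, Tan, Ding, Li and Mamoulis states that the resulting algorithms, SANLS and DSANLS, approach stationarity with probability 1 under either of two subproblem solvers. In this paper, we give a short proof that treats both solvers at once. We follow two Moreau envelopes of the objective along the iterates. Each of them converges, so their difference converges. The difference has limit inferior zero, and it vanishes only at stationary points. This comparison replaces the crossing and differential inclusion arguments in existing analyses of projected stochastic gradient methods. The only limit theorem we cite is the convergence of nonnegative supermartingales. The same proof shows that the boundedness assumption can be dropped when the factors are clipped at an explicit level.
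\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}
\IEEEPARstart{N}{onnegative} matrix factorization (NMF) approximates a data matrix $M\in\R_+^{m\times n}$ by $UV\T$, where $U$ and $V$ are nonnegative and have $k$ columns. To handle large inputs, Qian et al.~\cite{qian2020,qian2018} introduced \emph{sketched alternating nonnegative least squares} (SANLS) and its distributed version DSANLS. These algorithms update $U$ and $V$ in turn on randomly compressed subproblems. Their main guarantee, \cite[Theorem 1]{qian2020}, is almost sure convergence to stationarity.

A proof of this guarantee faces three issues. First, the coordinate descent solver reuses one sketch for a whole sweep, so its directions are biased. Second, projection turns zero-mean noise into a drift away from the boundary, which can raise the expected objective by an amount proportional to the step size. Third, a descent inequality gives stationarity only along a subsequence. The usual way to reach the whole sequence is a separate argument showing that the iterates move too slowly to leave the stationary set infinitely often.

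We settle the first issue by writing an iteration of either solver as one projected gradient step with a small bias. For the second, we follow Davis and Drusvyatskiy~\cite{dd} and replace the objective $f$ by its Moreau envelope $\varphi_\lambda$. The main simplification concerns the third issue. The descent inequality holds for every $\lambda\ge L$, where $L$ is a smoothness constant, so we may use it twice. Since
\[
0\le\varphi_{2L}-\varphi_L\le f-\varphi_L,
\]
the middle term is a convergent sequence along the iterates, bounded above by one whose limit inferior is zero. It therefore tends to zero, and this forces stationarity.

The contributions of this paper are the following:
\begin{itemize}
\item We prove \cite[Theorem 1]{qian2020} under its original hypotheses, by one argument for both solvers. The proof needs no crossing argument, no limiting differential inclusion and no differentiability of the envelope.
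\item We show that clipping the factors at any level $b\ge\|M\|^{1/2}$ makes the boundedness assumption unnecessary. The limit points remain stationary for the original problem.
\end{itemize}

Sec.~\ref{sec:bg} recalls the algorithms and reviews earlier proofs. Sec.~\ref{sec:theory} states the results, and Sec.~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:main} and~\ref{app:clip}.

\vspace{5pt}
\noindent\textbf{Notations.} As in~\cite{qian2020}, the symbols $A_{i:j}$, $A_{i:}$ and $A_{:j}$ stand for an entry, a row and a column of $A$. We identify $x=(U,V)$ with a vector having $D=(m+n)k$ coordinates $x_i$. Norms and inner products are Euclidean (Frobenius for matrices), and $\min$ and $\max$ of arrays are entrywise. $\E_t$ is the expectation conditioned on everything before iteration $t$.

\section{Background and Related Work}\label{sec:bg}
Sec.~\ref{sec:pre} defines the problem and the algorithms. Sec.~\ref{sec:related} describes the earlier arguments and what we take from them.

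\subsection{Preliminary}\label{sec:pre}
\subsubsection{NMF and Stationary Points}
The problem is
\begin{equation}\label{eq:problem}
\min_{x=(U,V)\ge0} f(x),\qquad f(U,V)=\|M-UV\T\|^2 .
\end{equation}
A point $x\ge0$ is \emph{stationary} if $\partial_if(x)\ge0$ for all $i$, with equality whenever $x_i>0$. Equivalently, the \emph{projected gradient}
\[
r(x)=x-\max\{x-\nabla f(x),0\}=\min\{x,\nabla f(x)\}
\]
is zero.

\subsubsection{SANLS and DSANLS}
Fix a starting point $x^0\ge0$. Iteration $t$ draws sketches $S^t\in\R^{n\times d}$ and $S'^t\in\R^{m\times d'}$, which define
\[
\tilde f_t(U,V)=\|(M-UV\T)S^t\|^2,\qquad
\tilde f'_t(U,V)=\|(M\T-VU\T)S'^t\|^2 .
\]
One of two solvers then updates $U$, with $V$ held at $V^t$. Their parameters $\eta_t,\mu_t>0$ are fixed in advance.
\begin{itemize}
\item \emph{Projected gradient descent} sets $U^{t+1}=\max\{U^t-\eta_t\nabla_U\tilde f_t(U^t,V^t),0\}$.
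\item \emph{Proximal} (or \emph{regularized}) \emph{coordinate descent} visits $j=1,\dots,k$ in order. It takes $U^{t+1}_{:j}$ to be the minimizer of $\tilde f_t+\mu_t\|U_{:j}-U^t_{:j}\|^2$ over $U_{:j}\ge0$, with the other columns at their latest values.
\end{itemize}
Next, $V$ is updated in the same way using $\tilde f'_t$. During this update, $U$ is held at $U^{t+1}$ in \cite[Appendix B]{qian2020} and at $U^t$ in \cite[Alg.~2]{qian2020}. Our proof covers both conventions.

DSANLS divides the rows of the factors among nodes that share the same sketches. Both solvers act on rows independently, so DSANLS produces exactly the iterates of SANLS. We do not distinguish the two below.

\subsection{Related Work}\label{sec:related}
\subsubsection{The Original Analysis}
The proof in \cite[Appendix B]{qian2020} tracks $f$ itself. It rests on five lemmas, including a truncation bound from Cantelli's inequality, an entrywise sign analysis and a lemma on slowly varying sequences. Coordinate descent is treated in outline only. The sign analysis, Lemma 4 there, uses the claim that a sketched partial derivative never has the opposite sign to the true one. This claim and the resulting descent inequality fail in the example of Sec.~\ref{sec:example}. We use none of the estimates of~\cite{qian2020}.

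\subsubsection{Projected Stochastic Gradient Methods}
There are two standard routes to almost sure stationarity. The first compares the iterates with trajectories of a differential inclusion, and then applies a Sard-type property and a non-escape argument; see Kushner and Yin~\cite{ky} and Davis et al.~\cite{ddkl}.

The second route is the closest to ours and the simplest we know. Davis and Drusvyatskiy \cite[proof of Theorem 2.1]{dd} found the descent inequality for the Moreau envelope. Our Lemma~\ref{lem:envelope} is their computation with a bias term added. Li and Milzarek \cite[Theorem 2.1 and Corollary 3.6]{lm} deduced almost sure stationarity for unbiased gradients from such an inequality. Once the envelope is known to converge, their proof still needs three things: Lipschitz continuity of the gradient of the envelope, a second martingale argument for the increments of the iterates, and a contradiction argument on crossings between two levels. Here the two inequalities \eqref{eq:sandwich} and \eqref{eq:fixed} replace all three. For convex objectives, Ou et al.~\cite{opw} recently obtained almost sure rates from an envelope with a time-varying parameter.

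\subsubsection{Block Updates and Gap Functions}
Xu and Yin \cite[Remark 1]{xy} observed that a sweep over blocks with a shared sample has a bias of the order of the step size. Lemma~\ref{lem:step} combines this idea with the classical view of a proximal step as an implicit gradient step~\cite{rock}. Measuring stationarity by a difference of two regularizations is also classical. It is the idea of the D-gap function for variational inequalities~\cite{peng,ytf}, and \eqref{eq:fixed} is the analogue of the basic D-gap bound. Our addition is to use the \emph{convergence} of such a difference to pass from a subsequence to the whole sequence. We are not aware of an earlier use of it for this purpose.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Convergence Analysis}
Write $Q^t=S^tS^{t\top}$ and $Q'^t=S'^tS'^{t\top}$. The two assumptions are those of~\cite{qian2020}. The sketches there are drawn afresh at each iteration, which we express by conditioning on the past.

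\begin{assumption}\label{as:sketch}
There is a constant $\sigma^2$ such that, for all $t$ and each $Q\in\{Q^t,Q'^t\}$, we have $\E_tQ=I$ and $\E_t\|Q-I\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:bounded}
There is a constant $R$ with $\|U^t\|\le R$ and $\|V^t\|\le R$ for all $t$.
\end{assumption}

For coordinate descent we put $\eta_t=1/(2\mu_t)$. The step size conditions of~\cite{qian2020} for the two solvers then take the same form:
\begin{equation}\label{eq:steps}
\sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty .
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{qian2020}}]\label{thm:main}
Let Assumptions~\ref{as:sketch} and~\ref{as:bounded} and condition \eqref{eq:steps} hold. Let $x^t=(U^t,V^t)$ be the iterates of SANLS or DSANLS with either solver. Then, with probability 1, every limit point of $(x^t)$ is a stationary point of \eqref{eq:problem}, the projected gradient $r(x^t)$ tends to zero, $f(x^t)$ converges, and $x^{t+1}-x^t\to0$.
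\end{theorem}

In~\cite{qian2020} the conclusion is worded as convergence to a stationary point, and Appendix B there makes this precise as the vanishing of the projected gradient. Theorem~\ref{thm:main} has the same meaning: the distance from $x^t$ to the stationary set tends to zero. Neither that appendix nor this paper shows that the limit point is unique.

The limit actually displayed in~\cite{qian2020} is $\min\{x_i,|\partial_if(x)|\}\to0$, along $x^t$ for entries of $U$ and along $(U^{t+1},V^t)$ for entries of $V$. It follows from Theorem~\ref{thm:main}, because this quantity is at most $|r_i(x)|$ and $x^{t+1}-x^t\to0$. Theorem~\ref{thm:main} also gives the sign condition $\partial_if\ge0$ on the boundary, which that limit does not imply.

\subsection{Why the Objective Is Not Tracked Directly}\label{sec:example}
Take
\[
M=\begin{pmatrix}0&5\end{pmatrix},\qquad
U^t=\begin{pmatrix}0&2\end{pmatrix},\qquad
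V^t=\begin{pmatrix}1&1\\1&2\end{pmatrix},
\]
and let $S^t$ be $(\sqrt2,0)\T$ or $(0,\sqrt2)\T$ with equal probability. The true gradient in $U$ is $(2,0)$, while the sketched gradient is $(8,8)$ or $(-4,-8)$. A projected gradient step of length $\eta\le1/4$ gives $U^{t+1}=(0,2-8\eta)$ or $(4\eta,2+8\eta)$. Hence
\[
\E_tf(U^{t+1},V^t)=f(U^t,V^t)+4\eta+432\eta^2 .
\]
The expected increase is not $O(\eta^2)$, as the descent inequality in~\cite{qian2020} would require. This is why we work with an envelope of $f$.

\subsection{Removing the Boundedness Assumption}\label{sec:clip}
For $b>0$, the \emph{$b$-clipped algorithm} starts in $[0,b]^D$ and constrains each updated entry to $[0,b]$ instead of $[0,\infty)$. In either solver, an updated entry has the form $\max\{a,0\}$, where $a$ is computed from the sketches and the entries found so far. (For coordinate descent, the column problem splits into strictly convex scalar quadratics.) Clipping replaces this value by $\min\{\max\{a,0\},b\}$. Thus \emph{an unclipped run whose entries never exceed $b$ coincides with the $b$-clipped run on the same sketches.}

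Qian et al.\ suggest clipping at $b=\sqrt{2\|M\|}$ to enforce Assumption~\ref{as:bounded}, and they show that a global minimizer survives \cite[Lemma 1]{qian2020}. This leaves the possibility that the algorithm stalls against the new upper bounds. The next result excludes it.

\begin{theorem}\label{thm:clip}
Assume only Assumption~\ref{as:sketch} and \eqref{eq:steps}. For either solver, the conclusions of Theorem~\ref{thm:main} hold
\begin{enumerate}
\item[(a)] for the unclipped algorithm, almost surely on the event $\sup_t\|x^t\|<\infty$;
\item[(b)] for the $b$-clipped algorithm, almost surely, if $b^2\ge\|M\|$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:clip} are proved in Appendices~\ref{app:main} and~\ref{app:clip}, respectively.

\section{Conclusion}\label{sec:conclusion}
We proved the convergence theorem for SANLS and DSANLS from one descent inequality, applied with two values of its parameter. The solvers enter only through the fact that each entry takes a projected step along a sketched derivative, evaluated at a mixture of old and new entries. Our argument leaves open whether \eqref{eq:steps} forces the factors to have a single limit point.

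\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $b>0$ and let $K=[0,b]^D$. We write $\Pi$ for clipping to $[0,b]$, which on vectors is the Euclidean projection onto $K$. Except in the last paragraph of Sec.~\ref{app:proof}, $(x^t)$ denotes the $b$-clipped run, and we assume only Assumption~\ref{as:sketch} and \eqref{eq:steps}.

Let $L>0$ be a Lipschitz constant of the polynomial map $\nabla f$ on $K$. For $\lambda\ge L$ and $x\in K$, define the Moreau envelope
\begin{equation}\label{eq:envelope}
\varphi_\lambda(x)=\min_{y\in K}\ \bigl\{f(y)+\lambda\|y-x\|^2\bigr\}.
\end{equation}
The function in braces is strictly convex in $y$, so it has a unique minimizer $p_\lambda(x)$. If $x_s\to x$, then every limit point of $p_\lambda(x_s)$ is a minimizer for $x$. Since $K$ is compact, $p_\lambda$ and $\varphi_\lambda$ are therefore continuous. Clearly $\varphi_\lambda$ is nonnegative and nondecreasing in $\lambda$, and the choice $y=x$ gives $\varphi_\lambda\le f$.

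\subsection{Preliminary Lemmas}
We use two lemmas, whose proofs are given in Sec.~\ref{app:lemmas}.

\begin{lemma}\label{lem:step}
For either solver, there are a constant $\Gamma$ and random vectors $g^t$ such that
\[
x^{t+1}=\Pi(x^t-\eta_tg^t),\qquad
\E_t\|g^t\|^2\le\Gamma,\qquad
\|\E_tg^t-\nabla f(x^t)\|\le\Gamma\eta_t .
\]
\end{lemma}

\begin{lemma}\label{lem:envelope}
For each $\lambda\ge L$, with probability 1, the sequence $\varphi_\lambda(x^t)$ converges and $\liminf_t\,(f-\varphi_\lambda)(x^t)=0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an outcome for which Lemma~\ref{lem:envelope} holds with both $\lambda=L$ and $\lambda=2L$. In
\begin{equation}\label{eq:sandwich}
0\le\varphi_{2L}(x^t)-\varphi_L(x^t)\le f(x^t)-\varphi_L(x^t),
\end{equation}
the middle term converges and the right side has limit inferior zero. So the middle term tends to zero, and $\varphi_{2L}(x^*)=\varphi_L(x^*)$ at every limit point $x^*$ of $(x^t)$.

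Take $p=p_{2L}(x^*)$ as a candidate in the definition of $\varphi_L(x^*)$:
\begin{equation}\label{eq:fixed}
\varphi_L(x^*)\le f(p)+L\|p-x^*\|^2=\varphi_{2L}(x^*)-L\|p-x^*\|^2 .
\end{equation}
Hence $p=x^*$. That is, $x^*$ minimizes $f(y)+2L\|y-x^*\|^2$ over $K$. The quadratic term has zero gradient at $x^*$, so
\begin{equation}\label{eq:kkt}
\partial_if(x^*)\ge0\ \text{ if }x^*_i<b,\qquad
\partial_if(x^*)\le0\ \text{ if }x^*_i>0 .
\end{equation}
Moreover, $f(x^*)=\varphi_{2L}(x^*)=\lim_t\varphi_{2L}(x^t)$ is the same for all limit points, so $f(x^t)$ converges. By Lemma~\ref{lem:step}, $\E\sum_t\|x^{t+1}-x^t\|^2\le\Gamma\sum_t\eta_t^2<\infty$, so $x^{t+1}-x^t\to0$ almost surely.

Finally, let Assumption~\ref{as:bounded} hold and take $b=R+1$. The unclipped run equals the clipped run by Sec.~\ref{sec:clip}, and its limit points have all coordinates below $b$. Thus \eqref{eq:kkt} says that they are stationary for \eqref{eq:problem}. Since $r$ is continuous and $K$ is compact, $r(x^t)\to0$.
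\end{proof}

\subsection{Proof of Preliminary Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
Collect the sketched gradients in the map
\[
H^t(U,V)=(\nabla_U\tilde f_t,\nabla_V\tilde f'_t)
=\bigl(2(UV\T-M)Q^tV,\ 2(VU\T-M\T)Q'^tU\bigr).
\]
We claim that, for every coordinate $i$,
\begin{equation}\label{eq:entry}
x_i^{t+1}=\Pi\bigl(x_i^t-\eta_tH_i^t(z^{t,i})\bigr),
\end{equation}
where each coordinate of $z^{t,i}$ equals the corresponding coordinate of $x^t$ or of $x^{t+1}$. For gradient descent this is the definition.

For coordinate descent, let $z^{t,i}$ be the argument of the sketched objective just after the column containing coordinate $i$ is updated. The number $u=x_i^{t+1}$ minimizes over $[0,b]$ a function whose derivative at $u$ is $h=H_i^t(z^{t,i})+2\mu_t(u-x_i^t)$. Therefore $u=\Pi(u-\eta_th)$. Since $2\mu_t\eta_t=1$, this is \eqref{eq:entry}.

Set $g_i^t=H_i^t(z^{t,i})$ and $\Lambda_t=(\|Q^t\|^2+\|Q'^t\|^2)^{1/2}$. The map $H^t$ is polynomial in $x$ and linear in $(Q^t,Q'^t)$. So there is a constant $c$ such that, on $K$, every $H_i^t$ is bounded in absolute value by $c\Lambda_t$ and is $c\Lambda_t$-Lipschitz. We also have $z^{t,i}\in K$ and $\|z^{t,i}-x^t\|\le\|x^{t+1}-x^t\|\le\eta_t\|g^t\|$. It follows that
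\[
\|g^t\|^2\le Dc^2\Lambda_t^2,\qquad
\|g^t-H^t(x^t)\|\le\sqrt D\,c\Lambda_t\cdot\eta_t\|g^t\|\le\eta_tDc^2\Lambda_t^2 .
\]
Assumption~\ref{as:sketch} gives $\E_tH^t(x^t)=\nabla f(x^t)$ and $\E_t\Lambda_t^2\le m+n+2\sigma^2$. Thus $\Gamma=Dc^2(m+n+2\sigma^2)$ works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $p=p_\lambda(x^t)$, which is determined before iteration $t$. Use $p$ as a candidate for $\varphi_\lambda(x^{t+1})$. Projection onto $K$ does not increase the distance to $p\in K$, so
\begin{align*}
\varphi_\lambda(x^{t+1})
&\le f(p)+\lambda\|p-x^t+\eta_tg^t\|^2\\
&=\varphi_\lambda(x^t)+2\lambda\eta_t\langle g^t,p-x^t\rangle+\lambda\eta_t^2\|g^t\|^2 .
\end{align*}
Since $\nabla f$ is $L$-Lipschitz on $K$ and $\lambda\ge L$,
\[
\langle\nabla f(x^t),p-x^t\rangle\le f(p)-f(x^t)+\tfrac L2\|p-x^t\|^2\le\varphi_\lambda(x^t)-f(x^t).
\]
Take $\E_t$ in the first display and apply Lemma~\ref{lem:step}. With $C=\lambda\Gamma(1+2\operatorname{diam}K)$, we obtain
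\begin{equation}\label{eq:descent}
\E_t\varphi_\lambda(x^{t+1})\le\varphi_\lambda(x^t)-2\lambda\eta_t\,(f-\varphi_\lambda)(x^t)+C\eta_t^2 .
\end{equation}

Hence $Y_t=\varphi_\lambda(x^t)+C\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale. Every nonnegative supermartingale converges almost surely to a finite limit \cite[Sec.~4.2]{durrett}. As the tail sum tends to zero, $\varphi_\lambda(x^t)$ converges almost surely.

Taking expectations in \eqref{eq:descent} and summing over $t$ gives $2\lambda\,\E\sum_t\eta_t(f-\varphi_\lambda)(x^t)\le Y_0$. This series of nonnegative terms is therefore finite almost surely. Because $\sum_t\eta_t=\infty$, we get $\liminf_t\,(f-\varphi_\lambda)(x^t)=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:clip}}\label{app:clip}
\begin{proof}[Proof of Theorem~\ref{thm:clip}]
(a) Fix an integer $b>\|x^0\|$. On the event $\sup_t\|x^t\|<b$, the run equals the $b$-clipped run, and its limit points have all coordinates below $b$. So Sec.~\ref{app:proof} gives the conclusions almost surely on this event. Now take the countable union over $b$.

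(b) By Sec.~\ref{app:proof}, it suffices to show that a point $(U,V)\in K$ satisfying \eqref{eq:kkt} has no negative partial derivative. Write
\[
G=\nabla_Uf=2(UV\T-M)V,\qquad G'=\nabla_Vf=2(VU\T-M\T)U,
\]
and suppose that $G_{i:l}<0$. By \eqref{eq:kkt}, $U_{i:l}=b$, and no term of $\langle U_{:l},G_{:l}\rangle$ is positive. Hence
\[
0>\langle U_{:l},G_{:l}\rangle=2U_{:l}\T(UV\T-M)V_{:l}=\langle V_{:l},G'_{:l}\rangle .
\]
So $G'_{j:l}<0$ for some $j$. Then $V_{j:l}=b$ by \eqref{eq:kkt}, and $\|V_{:l}\|\ge b$. As $U$ and $V$ are nonnegative,
\[
\tfrac12G_{i:l}=\sum_{a=1}^kU_{i:a}\langle V_{:a},V_{:l}\rangle-M_{i:}V_{:l}
\ge b\|V_{:l}\|^2-\|M\|\,\|V_{:l}\|
\ge(b^2-\|M\|)\|V_{:l}\|\ge0,
\]
a contradiction. Thus $G\ge0$, and $G'\ge0$ by symmetry.
\end{proof}

\end{document}
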